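\documentclass[reqno]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\def\1{\mathds 1}
\def\bbE{\mathbb E}
\def\Pr{\textup{Pr}}
\def\Var{\textup{Var}}
\def\Dir{\textup{Dir}}
\def\eps{\epsilon}
\def\Df{\Delta_{\rightarrow}}
\def\Db{\Delta_{\leftarrow}}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}

\title{Greedy entropic causal inference succeeds at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic causal inference orients two variables with $n$ states by asking which direction needs fewer random bits. Its guarantees have required noise of entropy $o(\ln\ln n)$, and it was conjectured to work up to entropy $\ln n+O(1)$. This note shows that, in the random model of that conjecture, the method run with the two-phase greedy coupling is correct with high probability for every noise distribution, however large its entropy.
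\end{abstract}

\section{Bounds}

Fix $\alpha>0$. Draw a distribution $p$ on $[n]$ from the symmetric Dirichlet law $\Dir(\alpha)$, and independently draw a uniformly random map $f:[n]\times[\theta]\to[n]$. Let $q$ be any distribution on $[\theta]$, and set
\[
 Y=f(X,E),\qquad X\sim p\ \text{ and }\ E\sim q\ \text{ independent}.
\]
Entropies are in nats and are computed for fixed $(p,f)$, while $\Pr$ refers to the draw of $(p,f)$. Call the laws of $Y$ given $X=x$ the \emph{rows}, and the laws of $X$ given $Y=y$, for those $y$ of positive probability, the \emph{columns}.

A noise variable that generates $Y$ from $X$ amounts to a coupling of the rows, and one that generates $X$ from $Y$ to a coupling of the columns. The method of \citet{KDVHa} finds a coupling of small entropy in each direction and keeps the direction of smaller total entropy. Exact minimization is NP-hard \citep{KSS}, so the couplings are built greedily. The version studied here is the two-phase algorithm of \citet{KDVHb}, which treats a family of distributions on $[n]$ as follows.
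\begin{enumerate}
\item Sort each member $P$ in decreasing order. Output the masses $m(j):=\min_P P(j)$, leaving residual vectors $r_P:=P-m$.
\item While mass remains, output $\min_P\max_j r_P(j)$ and subtract it from a largest entry of every $r_P$.
\end{enumerate}
This takes polynomial time. Let $\Gamma$ be the entropy of the output masses, and define the excesses
\[
 \Df:=\Gamma(\text{rows})-H(Y|X),\qquad \Db:=\Gamma(\text{columns})-H(X|Y).
\]
The method declares $X$ the cause when $H(X)+\Gamma(\text{rows})<H(Y)+\Gamma(\text{columns})$, that is, when $\Df<\Db$.

\begin{theorem}\label{thm:main}
For each $\alpha>0$ there is $c_0>0$ such that, for every $1\le\chi<\sqrt{1+1/\alpha}$,
\[
 \lim_{n\to\infty}\ \inf_{\theta,\,q}\ \Pr\big[\Db>\chi\Df\ \text{ and }\ \Db\ge c_0\|q\|_2\big]=1 .
\]
In particular, the method finds the true direction with probability tending to one, uniformly over all noise distributions.
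\end{theorem}

The choice $\alpha=1$ makes $p$ uniform on the simplex. In that model, \citet[Conjecture 1 and Proposition 2]{KDVHa} conjectured identifiability for random noise with $H(E)\le\ln n+O(1)$, and hence success of the entropy comparison when $\theta$ is any constant multiple of $n$. \citet{CKGK} proved identifiability for $H(E)=O(1)$, and \citet{CGKK} for $H(E)=o(\ln\ln n)$. These two papers allow more general causes, and compare the noise entropies alone. Theorem~\ref{thm:main} establishes success of the total entropy comparison throughout the conjectured range, and shows that in this model the low-entropy assumption can be dropped.

Efficient couplings are known to come within an additive constant of the optimum \citep{Li,CKQGK}. That accuracy cannot decide the comparison, since for $\theta$ of order $n$ and uniformly drawn $q$ both excesses are at most $n^{-1/2+o(1)}$. In this range the proof compares leading constants. The cost is about $\frac12\ln n$ per unit of mass left by the first phase, and the uneven weights $np_x$ enlarge that mass in the backward direction by at least their root mean square, which is about $\sqrt{1+1/\alpha}$.

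Success at high entropy is not peculiar to the greedy algorithm. Let $\Df^*$ and $\Db^*$ be the excesses of exact minimum-entropy couplings.

\begin{theorem}\label{thm:exact}
Fix $\alpha>0$ and $\nu\in(0,1/2)$. Suppose $n^{1+\nu}\le\theta\le n^{1/\nu}$ and $\max_e q_e\le n^{\nu/2}/\theta$. Then $\Db^*>0$ with probability tending to one, and $\Df^*/\Db^*\to0$ in probability.
\end{theorem}

(A uniform draw of $q$ from the simplex meets the last hypothesis with high probability.)

Both theorems take the joint law of $(X,Y)$ as known. They compare the two fitted models, as the method does, whereas the wording of the conjecture has the true $H(E)$ on the forward side. No claim is made about that inequality, or about exact couplings when $H(E)=\ln n+O(1)$.

\section{Proofs}

Fix a sequence of noise laws $q$, one for each $n$. ``Whp'' means with probability tending to one, and limits of random quantities are in probability. It suffices to prove each claim along a subsequence of any given subsequence, so bounded deterministic sequences may be assumed to converge. A small constant $\eps>0$ is chosen below, and $\gamma:=\eps/100$. Positive constants $c,C$ may depend on the fixed parameters, but the constant in $O(\eps)$ depends only on $\alpha$.

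As in \citet{CKGK}, regard $(x,e)$ as a ball thrown into bin $f(x,e)$. Give it weight $b_e:=nq_e$. Writing $Q_x$ for row $x$, the loads
\[
 L_{xy}:=nQ_x(y)=\sum_e b_e\1[f(x,e)=y]
\]
all have the law of one variable $L$ of mean one. Label the noise so that $q_1$ is largest, and put
\[
 a:=q_1,\qquad \sigma:=\|q\|_2,\qquad \kappa:=n\sigma^2,\qquad \delta:=\bbE|L-1| .
\]
Then $\sigma^2\le a\le\sigma$, $\Var(L)\le\kappa$, and $0<\delta\le\min\{2,\sqrt\kappa\}$. Theorem~\ref{thm:main} reduces to the three cases of the next lemma.

\begin{lemma}\label{lem:main}
Let $1\le\chi<\sqrt{1+1/\alpha}$, and let $\eps$ be small enough in terms of $\alpha$ and $\chi$. Then $\Db\ge c_0\sigma$ whp, where $c_0>0$ depends only on $\alpha$. Moreover:
\begin{enumerate}
\item[(a)] if $\kappa\ge n^\eps$, then $\Df=o(\Db)$;
\item[(b)] if $\kappa<n^\eps$ and $\delta<n^{-\eps}$, then $\Df=o(\Db)$;
\item[(c)] if $\kappa<n^\eps$ and $\delta\ge n^{-\eps}$, then $\Db>\chi\Df$ whp.
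\end{enumerate}
\end{lemma}

The proof counts the entries of rows and columns that exceed a threshold. As in the count of large Dirichlet coordinates by \citet{Tel}, it uses the classical representation $p_x=G_x/(n\bar G)$, where the $G_x$ are i.i.d.\ Gamma variables with shape $\alpha$ and mean one, and $\bar G$ is their average. Note that $\bbE G_1^2=1+1/\alpha$. With
\[
 w_{xy}:=G_xL_{xy},\qquad W_y:=\frac1n\sum_x w_{xy},
\]
column $y$ is $P_y(x)=w_{xy}/(nW_y)$, and it has probability $\pi_y=W_y/(n\bar G)$.

Whp $|\bar G-1|\le n^{-1/2}\ln n$, $\sum_xG_x^2\le Cn$, all $G_x$ lie in $[n^{-C},C\ln n]$, and the empirical distribution functions of $(G_x)$ and $(np_x)$ are within $n^{-1/3}$ of that of $G_1$. The phrase ``given $G$'' refers to such a vector. Given $G$, the variable $W_y/\bar G$ has mean one and variance at most $C\sigma^2$.

For a nonnegative vector $P$, let $N_P(t):=|\{j:nP(j)>t\}|$. For a sorted family, $N_m=\min_PN_P$, and for measurable $I\subseteq(0,\infty)$,
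\begin{equation}\label{eq:count}
 \int_I(N_P-N_m)=\sum_j\big|I\cap[nm(j),nP(j))\big|,\qquad
 \int_0^\infty|N_P-N_{P'}|=n\|P-P'\|_1 .
\end{equation}
For the rows write $A_x:=N_{Q_x}$, $A_{\min}:=\min_xA_x$, and $\bar A:=\sum_xp_xA_x$. For the columns write $N_y:=N_{P_y}$, $N_{\min}:=\min_yN_y$, and $\bar N:=\sum_y\pi_yN_y$.

The first tool is deterministic. Its treatment of the second phase follows the remaining-mass argument of \citet{CKQGK}.

\begin{lemma}\label{lem:coupling}
Let $P,P'$ belong to a sorted family, and let $\Phi(u):=\max_{P''}\sum_j\min\{r_{P''}(j),u\}$.
\begin{enumerate}
\item[(a)] $\displaystyle\Gamma-H(P)\ge\sum_jr_P(j)\ln\frac{P(j)}{r_P(j)}$.
\item[(b)] For all $s>0$, $\displaystyle\ \Gamma-H(P)\le\frac1n\int_0^\infty(N_P-N_m)(t)\ln\frac{et}{ns}\,dt+\int_0^s\Phi(u)\frac{du}u$.
\item[(c)] The entropy $\Gamma^*$ of any coupling of the family satisfies $\Gamma^*\ge H(P)$ and $2\Gamma^*-H(P)-H(P')\ge\frac12\|P-P'\|_1$.
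\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(v):=v\ln(1/v)$, and let $t_1,t_2,\ldots$ be the outputs of the second phase. They subdivide the entries of $r_P$, so $\sum_i\psi(t_i)\ge\sum_j\psi(r_P(j))$. Now (a) follows from $\psi(m)+\psi(r)-\psi(m+r)\ge r\ln((m+r)/r)$.

For (b), integrating $-\psi'(v)=\ln(ev)$ gives
\[
 \sum_j\psi(m(j))-H(P)=\frac1n\int_0^\infty(N_P-N_m)(t)\ln\frac{et}n\,dt .
\]
Also $\sum_it_i=\frac1n\int(N_P-N_m)$, and
\[
 \sum_i\psi(t_i)\le\sum_it_i\ln\frac1s+\int_0^s\sum_{i:t_i\le u}t_i\,\frac{du}u .
\]
At the first step with $t_i\le u$, some residual vector has all entries at most $u$. Hence $\sum_{i:t_i\le u}t_i\le\Phi(u)$.

For (c), let $U\sim P$ and $U'\sim P'$ be coupled, so that $\Gamma^*\ge H(U,U')\ge H(P)$. The best guess of $U$ from $U'$ errs with probability at most $H(U|U')$, because $1-\max_j\mu_j\le H(\mu)$ for every distribution $\mu$. The same holds with the roles reversed. The pairs of values that are each other's best guess form a matching of mass at least $1-H(U|U')-H(U'|U)$. Any matching has mass at most $\sum_j\min\{P(j),P'(j)\}=1-\frac12\|P-P'\|_1$.
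\end{proof}

Apply (b) to the rows with $s=z/n$, use $\Phi(u)\le nu$, and average over $x$. This gives, for all $z>0$,
\begin{equation}\label{eq:forward}
 \Df\le z+\frac1n\int_0^n(\bar A-A_{\min})(t)\ln\frac{et}z\,dt .
\end{equation}

The second tool removes the dependence between bins. It is an inequality of the type studied by \citet{CLL}, and is proved by the entropy duality of \citet{CC}. The comparison of leading constants needs its exponent to tend to one.

\begin{lemma}\label{lem:bins}
Throw finitely many balls independently and uniformly into $n$ bins, and let $B_y$ be the set of balls in bin $y$. With $r:=1+C/\ln n$, all nonnegative functions $h_y$ satisfy
\[
 \bbE\prod_yh_y(B_y)\le\prod_y\big(\bbE\,h_y(B_y)^r\big)^{1/r}.
\]
\end{lemma}
\begin{proof}
Integrating out the balls one at a time reduces the claim to a single ball, and by continuity the $h_y$ may be assumed positive. Let $\mu$ be the law of its location, reweighted in proportion to $\prod_yh_y$. Put $\phi(u,v):=u\ln(u/v)-u+v$. The relative entropy of $\mu$ from uniform is $D=\sum_y\phi(\mu_y,1/n)$, and that of the indicator of bin $y$ is
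\[
 D_y=\phi(\mu_y,1/n)+\phi(1-\mu_y,1-1/n)\le\phi(\mu_y,1/n)+2(\mu_y-1/n)^2 .
\]
If $u\le n^{-1/2}$, Taylor's theorem gives $\phi(u,1/n)\ge\frac12\sqrt n(u-1/n)^2$. If $u>n^{-1/2}$, then $\phi(u,1/n)\ge u(\frac12\ln n-1)$. Thus $\phi(u,1/n)\ge c(u-1/n)^2\ln n$ on $[0,1]$, and $\sum_yD_y\le rD$. By the Gibbs variational principle,
\[
 \ln\bbE\prod_yh_y=\sum_y\bbE_\mu\ln h_y-D\le\frac1r\sum_y\big(\bbE_\mu\ln h_y^r-D_y\big)\le\frac1r\sum_y\ln\bbE h_y^r.\qedhere
\]
\end{proof}

Consequently the Chernoff, Hoeffding, and Bernstein bounds hold for sums over bins, with their exponents divided by $r$. This applies to the entries of one row and, given $G$, to the columns. In particular, a property that a column has with conditional probability $\beta\ge n^{-1+c}$ holds for at least $\beta n/2$ columns, except with probability $n^{-\omega(1)}$.

\begin{lemma}\label{lem:spread}
\begin{enumerate}
\item[(a)] Let $\xi_x$ be independent variables with independent copies $\xi_x'$. If $\Pr[\sum_x(\xi_x-\xi_x')^2\ge d^2]\ge c$, then $\Pr[|\sum_x\xi_x-z|\ge d/4]\ge c/11$ for every $z$.
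\item[(b)] Suppose that, given $G$, a statistic $Z$ of one column satisfies $\Pr[|Z-z|\ge d]\ge c$ for every $z$. Then, except with probability $n^{-\omega(1)}$, there are two groups of at least $cn/4$ columns such that $Z$ is larger by at least $d$ on the first than on the second.
\end{enumerate}
\end{lemma}
\begin{proof}
Given their absolute values, the differences $\xi_x-\xi'_x$ have independent uniform signs. By the Paley--Zygmund inequality, their sum has magnitude at least half their Euclidean norm with probability at least $3/16$. The triangle inequality gives (a). For (b), take $z$ to be a median and apply Lemma~\ref{lem:bins}.
\end{proof}

The rows resemble one another closely, because each distributes the same weights.

\begin{lemma}\label{lem:rows}
Let $\ell:=n^{10\eps}$. Whp $\|Q_x\|_2^2\le C\sigma^2+n^{-1+3\gamma}$ for all $x$, and
\[
 \max_xA_x(t)-A_{\min}(t)\le C\,\1[s_0\le t\le s_0+Cna]+R(t)
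\]
for some $s_0\in[0,1]$ and some $R\ge0$ with
\[
 \int_0^\infty R\le n^{1/2+3\gamma}\delta,\qquad \int_\ell^\infty R\le n^{1/2+3\gamma}\sqrt{(1+\kappa)/\ell}.
\]
\end{lemma}
\begin{proof}
Call the $\lceil n^{1-\gamma}\rceil$ heaviest balls of a row \emph{big} (all of them, if there are fewer). Let $\mu$ be their mean contribution to $L$, let $S$ be the contribution of the others, and put $s_0:=\bbE S=1-\mu$. Jensen's inequality and independence give $\bbE|S-s_0|\le\delta$ and
\[
 \delta\ge\bbE|L-S-\mu|\ge\mu\Pr[L=S]\ge\mu/2 .
\]
Every other ball thus has weight at most $\beta:=2n^\gamma\delta$. With $v:=\Var(S)$, H\"older's inequality gives $v^3\le\delta^2\,\bbE(S-s_0)^4\le\delta^2(3v^2+\beta^2v)$, so $\sqrt v\le\beta$.

Let $d:=Cn^\gamma\delta\ln n$ and $J:=\lceil3/\gamma\rceil$. Call a bin \emph{regular} if $|S-s_0|\le d$ and it has at most $J$ big balls. By Bernstein's inequality and a union bound, whp all bins of all rows are regular. In that case $\|Q_x\|_2^2\le2J\sigma^2+2(1+d)^2/n$, which is the first claim.

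Write $u:=t-s_0$. When all bins are regular, the $A_x(t)$ agree for $u\notin[-d,Jna+d]$. For fixed $t$ with $|u|\le2d$, Hoeffding's inequality bounds their range by $C\sqrt{n\ln n}$, except with probability $n^{-5}$. For $u>2d$, define the following function of a bin:
\[
 h_u:=\1[\text{regular}]\,\big(\1[L>t]-|\{\text{big balls in the bin of weight}>u\}|\big).
\]
When all bins are regular, $A_x(t)$ is the sum of $h_u$ over row $x$ plus a constant. Let $b\ge b'$ be the two largest big weights in the bin, taken to be zero if absent. If $h_u\ne0$, then either $u<b'$ or $b-d\le u\le b+Jb'+d$. The values $u>2d$ with this property have measure at most $C(b'+d)$ and are at most $Cb$. So $\lambda_u:=\Pr[h_u\ne0]$ satisfies
\[
 \int_{2d}^\infty u^i\lambda_u\,du\le C\,\bbE\big[b^i(b'+d)\big]\le C(\mu+d)\sum_{e\text{ big}}\frac{b_e^i}n .
\]
The right side is at most $Cd^2$ for $i=1$ and at most $Cd\kappa$ for $i=2$. Since $a\le\mu\le d$ and $2d<\ell/2$, the Cauchy--Schwarz inequality yields
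\begin{equation}\label{eq:sqrt}
 \int_{2d}^{Jna+2d}\sqrt{\lambda_u}\,du\le Cd\sqrt{\ln n},\qquad
 \int_{\ell/2}^\infty\sqrt{\lambda_u}\,du\le C\sqrt{d\kappa/\ell}.
\end{equation}

Fix $u>2d$. Since $|h_u|\le J$, Bernstein's inequality bounds the range of the row sums of $h_u$ by $C(\sqrt{n\lambda_u\ln n}+\ln n)$. If $n\lambda_u\le n^{-\gamma}$, the Chernoff bound shows that each row has at most $C$ nonzero terms. In both cases the range is at most $C+n^\gamma\sqrt{n\lambda_u}$, except with probability $n^{-5}$.

The relevant $t$ fill an interval of length at most $Cnd$, and the range never exceeds $n$. By Fubini's theorem and Markov's inequality, whp the exceptional $t$ contribute at most $d$ to its integral. Put everything except the constant term on $0\le u\le Jna$ into $R$, and apply \eqref{eq:sqrt}.
\end{proof}

The columns differ more. Let $M$ be the largest entropy of a column, so that any coupling of the columns has excess at least $M-H(X|Y)$.

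\begin{lemma}\label{lem:entropy}
\begin{enumerate}
\item[(a)] If $\sigma\to0$, then $M-H(X|Y)\ge c_0\sigma$ whp, with $c_0>0$ depending only on $\alpha$.
\item[(b)] If $\kappa\ge1$ and $a/\sigma$ is bounded away from zero, then $(M-H(X|Y))/\sigma\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work given $G$. Put $U_x:=Q_x(1)$, $v_x:=np_xU_x$, and $W:=\sum_xv_x=W_1/\bar G$. Assign entropy zero to an empty column.

(a) For any real $z$, with $\xi_x:=v_x(z-1+\ln v_x)$,
\begin{equation}\label{eq:linear}
 W\big(z-H(P_1)\big)=1+\sum_x\xi_x-(W\ln W-W+1).
\end{equation}
Let $U'_x$ be an independent copy of $U_x$. Then
\[
 \xi_x-\xi'_x=np_x(U_x-U'_x)\big(\ln(np_x)+\beta(U_x,U'_x)\big)
\]
for a function $\beta$ that does not depend on $x$. The last factor has magnitude at least $\ln(4/3)$ if $\beta\le-\ln3$ and $np_x\in[1,2]$, and also if $\beta>-\ln3$ and $np_x\in[4,8]$. One of these two conditions on $\beta$ carries at least half of $\bbE(U_x-U'_x)^2\ge\sigma^2/n$, and each interval contains $np_x$ for at least $cn$ indices.

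Sum $(U_x-U'_x)^2$ over the $x$ that satisfy this condition and have $np_x$ in the matching interval. The sum has mean at least $c\sigma^2$. Its second moment is at most $C\sigma^4$, as $\bbE(U_x-U'_x)^4\le14\sigma^4/n$. By the Paley--Zygmund inequality and Lemma~\ref{lem:spread}(a), $|1+\sum_x\xi_x|\ge c\sigma$ with probability at least $c$.

With probability $1-o(1)$ we have $|W-1|\le\sigma^{3/4}$, and then the last bracket of \eqref{eq:linear} lies in $[0,\sigma^{3/2}]$. Hence $\Pr[|H(P_1)-z|\ge c\sigma]\ge c$ for every $z$. Whp all but $o(n)$ columns have $\pi_y\ge1/(2n)$, so Lemma~\ref{lem:spread}(b) gives $\sum_y\pi_y(M-H(P_y))\ge c_0\sigma$.

(b) The first step is that $M-\ln(1/a)\to\infty$. Note that $H(P_1)\ge\ln(W^2/\sum_xv_x^2)$ and $\bbE\sum_xv_x^2\le C(\sigma^2+1/n)\le Ca^2$. If $\sigma\to0$, then $H(P_1)\ge2\ln(1/a)-C$ with probability at least $c$. Otherwise $a$ is bounded below. For any fixed $J$, with probability bounded below the column receives exactly $J$ balls $(x,1)$, all with $np_x\in[1,2]$, while the other balls contribute to $(v_x)$ a vector of norm at most $C$. Then $H(P_1)\ge\ln J-C$, with $C$ independent of $J$. In either case Lemma~\ref{lem:bins} supplies such a column whp.

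Next, conditioning on whether $E=1$ gives
\[
 H(X|Y)\le a\ln(e/a)+aH(X|Y,E=1)+(1-a)H',\qquad H':=H(X|Y,E\ne1),
\]
where the last term is absent if $a=1$. The variable $H(X|Y,E=1)$ is at most $\sum_xp_x\ln|\{x':f(x',1)=f(x,1)\}|$, so its expectation is at most $\ln2$.

Write $H'=\sum_y\pi'_yH'_y$, with $H'_y:=H(X|Y=y,E\ne1)\le\ln n$. The $y$ with $H'_y\ge H'-a$ have $\pi'$-mass at least $a/(a+\ln n)$. A Chernoff bound gives $\max_y\pi'_y\le C\ln^2(n)/n$ whp, and $a\ge cn^{-1/2}$, so there are at least $n^{1/3}$ such $y$. They are independent of $f(\cdot,1)$, so by Lemma~\ref{lem:bins} whp one of them receives no ball $(x,1)$. Its column has entropy $H'_y$, whence $H'\le M+a$. Therefore
\[
 M-H(X|Y)\ge a\big(M-\ln(1/a)-2-H(X|Y,E=1)\big),
\]
and the bracket tends to infinity.
\end{proof}

When $\kappa<n^\eps$, the first phase cuts a thin sliver from most column entries, and slivers are expensive. To quantify this, define
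\[
 F(t):=\Pr[w_{11}>t],\qquad \lambda(t):=-tF'(t),\qquad \Lambda:=\ln(1/\sigma),\qquad \eta:=n^{-1/2+\eps},
\]
\[
 I:=\{t\ge n^{-4\eps}:F(t)\ge n^{-50\eps}\},\qquad \rho:=\frac1n\int_I(\bar N-N_{\min}).
\]
If $g$ is the density of $G_1$, then $zg(z)$ and $z^2g'(z)$ are bounded. Hence so are $\lambda(t)$ and $t^2F''(t)$.

\begin{lemma}\label{lem:columns}
Suppose $\kappa<n^\eps$. Whp, for all $y$ and all $t>0$, we have $|W_y-\bar G|\le C\sigma\ln^2n$, $|n\pi_y-1|\le C\eta$, $|N_y(t)-nF(t)|\le Cn\eta$, and
\begin{equation}\label{eq:expand}
 N_y(t)=n\lambda(t)+\sum_x\big(\1[w_{xy}>t]-\lambda(t)w_{xy}\big)+O(n^{1/3}).
\end{equation}
Moreover, whp
\begin{equation}\label{eq:backward}
 \Db\ge\big(\tfrac12-O(\eps)\big)\rho\ln n,\qquad \Db\ge c\rho\Lambda,\qquad \Db\ge c\sigma\Lambda/\ln n .
\end{equation}
\end{lemma}
\begin{proof}
Given $G$, each ball adds at most $C\sigma\ln n$ to $W_y$. Bernstein's inequality gives the bound on $W_y-\bar G$, and hence $|W_y-1|\le\eta$ and the bound on $\pi_y$.

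Without conditioning, $w_{1y},\ldots,w_{ny}$ are i.i.d. Apply Bernstein's inequality with a union bound over a grid of quantiles. Whp, for all $y$, every interval in $(0,\infty)$ of probability $\beta$ contains $n\beta+O(\sqrt{n\beta\ln n}+\ln n)$ of these variables. Now $N_y(t)=|\{x:w_{xy}>tW_y\}|$, and $F(tW_y)-F(t)=-\lambda(t)(W_y-1)+O(\eta^2)$. The interval $(tW_y,\infty)$ gives the bound on $N_y-nF$, and the interval between $t$ and $tW_y$ gives \eqref{eq:expand}.

The Gamma density satisfies $g(z)\ge c\min\{1,z\}^\alpha\Pr[G_1>z]$, and Markov's inequality gives $\Pr[L>2/F(t)]\le F(t)/2$. Thus
\[
 -F'(t)=\bbE\big[L^{-1}g(t/L);\,L>0\big]\ge cF(t)^2\min\{1,tF(t)\}^\alpha .
\]
This is at least $n^{-O(\eps)}$ whenever $t\ge n^{-4\eps}/2$ and $F(t)\ge n^{-50\eps}/2$. So there is $h=n^{-1/2+O(\eps)}$ such that, for $t\in I$, the function $F$ falls by more than $2C\eta$ on each of $[t-h,t]$ and $[t,t+h]$. It follows that
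\[
 N_y(t+h)\le N_{\min}(t)\qquad\text{and}\qquad N_y(t)\le N_{\min}(t-h).
\]
Sort the columns. If $[nm(j),nP_y(j))$ contains a point $t\in I$, then $N_{\min}(t)<j\le N_y(t)$, so this interval lies within $[t-h,t+h]$. For such $j$ we get $r_{P_y}(j)/P_y(j)\le2h/t\le n^{-1/2+O(\eps)}$. Lemma~\ref{lem:coupling}(a) and \eqref{eq:count} give the first bound in \eqref{eq:backward}.

If $\sigma\ge n^{-10}$, the other two bounds follow from the first and from Lemma~\ref{lem:entropy}(a). Suppose $\sigma<n^{-10}$. By Chebyshev's inequality, whp $|L_{xy}-1|\le n^2\sigma$ for all $x,y$. Every column is then within a factor $1\pm Cn^2\sigma$ of $p$ in each entry, so $r_{P_y}(j)\le\sqrt\sigma P_y(j)$ for all $j$. Hence $\Db\ge\rho'\Lambda/2$, where $\rho'\ge\rho$ is the total residual mass. All entries exceed $n^{-C}$, and any two sorted columns are within $2\rho'$ in $\ell_1$, so their entropies differ by at most $C\rho'\ln n$. Lemma~\ref{lem:entropy}(a) now gives $\rho'\ge c\sigma/\ln n$.
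\end{proof}

Two lower bounds on $\rho$ complete the preparation. The first will absorb the term of Lemma~\ref{lem:rows} that comes from rare collisions of big balls.

\begin{lemma}\label{lem:rho}
Suppose $\kappa<n^\eps$.
\begin{enumerate}
\item[(a)] $\rho/a\to\infty$.
\item[(b)] If also $\delta<n^{-\eps}$ and $\sqrt\kappa\le n^{\eps/10}\delta$, then whp
\[
 3\rho\ge\frac1{n^3}\sum_{y,y'}\int_1^2|N_y-N_{y'}|\ge c\,\delta\,n^{-1/2+3\eps/20}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $t_0$ with $\bbE[w_{11};w_{11}\le t_0]=1/2$. As $\bbE w_{11}^2\le C(1+\kappa)$, the Markov and Cauchy--Schwarz inequalities give $t_0\le C(1+\kappa)$ and $F(t_0)\ge c/(1+\kappa)$. Thus $[1/8,t_0]\subseteq I$. Put
\[
 \Psi_y:=\frac1n\int_{1/8}^{t_0}N_y .
\]
By Lemma~\ref{lem:columns}, whp $W_1=1+o(1)$ and the entries with $nP_1(x)\in(1/4,t_0]$ have total mass at least $1/5$. For all $G$ outside a set of probability $o(1)$, the same holds with conditional probability $1-o(1)$. Work given such a $G$.

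Fix a large $K$, and let $\mathcal X:=\{x:G_x\in[K,2K]\}$, so that $c_Kn\le|\mathcal X|\le n/100$ for some $c_K>0$. With probability at least $0.99$, column 1 receives no ball $(x,1)$ with $x\in\mathcal X$; call its law on this event the \emph{base law}. With probability at least $c_K/2$ it receives exactly one. On that event it is a base column with a ball $(x,1)$ added at an independent uniform $x\in\mathcal X$.

The added ball raises $W_1$ by $G_xa$. On the likely event above, it therefore multiplies the other entries of $P_1$ by a factor in $[1/2,1-Ka/2]$, which lowers their contribution to $\Psi_1$ by at least $Ka/12$.

The contribution of entry $x$ rises by at most $t_0/n\le C(1/n+a)$, with $C$ independent of $K$. If $na\ge K^{-1/2}$, this is at most $C\sqrt K\,a$. Otherwise $\kappa\le na<K^{-1/2}$, so $t_0\le C$, and $L_{x1}\ge1/2$ with base probability at least $0.9$. In that event $nP_1(x)>t_0$ both before and after the addition, and its contribution does not change.

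So for large $K$, the addition lowers $\Psi_1$ by at least $Ka/20$ with probability at least $0.8$. If $z$ is a median of $\Psi_1$ under the base law, then
\[
 \Pr[\Psi_1\ge z]\ge0.49,\qquad \Pr[\Psi_1\le z-Ka/20]\ge0.15\,c_K .
\]
By Lemma~\ref{lem:bins}, whp at least $n/5$ columns have the first property and some column has the second. Hence $\rho\ge Ka/200$ whp, and $K$ was arbitrarily large.

(b) Here $\kappa\le n^{-1.8\eps}$, so $F(2)\to\Pr[G_1>2]$ and $[1,2]\subseteq I$. The first inequality follows from $|N_y-N_{y'}|\le N_y+N_{y'}-2N_{\min}$.

For the second, work given $G$. Split $[1,2]$ into $k:=\lceil n^{\eps/2}\rceil$ equal intervals $I_i$. Let $N'_y(t):=|\{x:np_xL_{xy}>t\}|$, and consider the sum of independent terms
\[
 \int_{I_i}N'_y=\sum_x\big|I_i\cap[0,np_xL_{xy}]\big| .
\]
Let $L'$ be an independent copy of $L$. The Paley--Zygmund and Chebyshev inequalities give
\[
 \Pr\big[|L-L'|\ge\delta/2\big]\ge\frac{\delta^2}{8\kappa}\ge\frac{n^{-\eps/5}}8,\qquad
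 \Pr\Big[|L-1|>\frac1{6k}\Big]\le36k^2\kappa\le Cn^{-0.8\eps}.
\]
At least $cn/k$ indices have $np_x$ in the middle third of $I_i$. For each of them, the term differs from an independent copy by at least $\delta/2$ with probability at least $cn^{-\eps/5}$. So Lemma~\ref{lem:spread} applies with $d=c\delta\sqrt{n^{1-\eps/5}/k}$. Summing over $i$, whp
\[
 \frac1{n^2}\sum_{y,y'}\int_1^2|N'_y-N'_{y'}|\ge ckd\ge c\,\delta\,n^{1/2+3\eps/20}.
\]
Finally, $\int|N'_y-N_y|=n|W_y/\bar G-1|\le Cn\sigma\ln^2n\le C\delta n^{1/2+\eps/10}\ln^2n$, which is of smaller order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The bound $\Db\ge c_0\sigma$ follows from Lemma~\ref{lem:entropy}, using part (a) if $\sigma\to0$ and part (b) otherwise, since $a/\sigma\ge\sigma$.

\medskip\noindent\emph{Case (a).}
Put $\zeta:=2n^{-1/2+3\gamma}$, so that $\zeta\ln n=o(\sigma)$. Apply Lemma~\ref{lem:coupling}(b) to the rows with $s=\sigma$. By Lemma~\ref{lem:rows}, its first term is at most $Ca+o(\sigma)$, and the total residual mass is at most $Ca+\zeta$.

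For $v>0$, each row has at most $C\sigma^2/v^2$ entries above $v$, and its remaining entries have residual mass at most $Cv+\zeta$. Taking $v=(u\sigma^2)^{1/3}$ and recalling $\Phi(u)\le nu$,
\[
 \Phi(u)\le C\min\{a,(u\sigma^2)^{1/3}\}+\min\{\zeta,nu\}.
\]
Integration gives $\Df\le Ca\ln(e\sigma/a)+o(\sigma)$. If $a/\sigma\to0$, then $\sigma\to0$ and $\Df=o(\sigma)$, so Lemma~\ref{lem:entropy}(a) suffices. Otherwise $\Df\le C\sigma$ and Lemma~\ref{lem:entropy}(b) suffices.

\medskip\noindent\emph{Case (b).}
Here $\Lambda\ge c\ln n$, so \eqref{eq:forward} with $z=\sigma^2$ and Lemma~\ref{lem:rows} give
\begin{equation}\label{eq:small}
 \Df\le\sigma^2+C\Lambda a+C\Lambda\delta n^{-1/2+3\gamma}.
\end{equation}
The first term is $o(\sigma)$, and the second is $o(\Lambda\rho)$ by Lemma~\ref{lem:rho}(a). If $\sqrt\kappa\le n^{\eps/10}\delta$, the third is $o(\Lambda\rho)$ by Lemma~\ref{lem:rho}(b). Otherwise $\sigma>\delta n^{-1/2+\eps/10}$, and the third is $o(\sigma\Lambda/\ln n)$. By \eqref{eq:backward}, all three are $o(\Db)$.

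\medskip\noindent\emph{Case (c).}
Choose $K\ge1$ and $\tau\in(0,1)$ such that $\mu_K:=\bbE[G_1^2;G_1\le K]^{1/2}$ satisfies
\begin{equation}\label{eq:choice}
 \mu_K\sqrt{(1-\tau)/(1+\tau)}>\chi,
\end{equation}
and require $\eps\le\tau/100$. Now $\sigma\ge\delta/\sqrt n\ge n^{-1/2-\eps}$. Together with Lemma~\ref{lem:rho}(a) and \eqref{eq:backward}, this gives
\begin{equation}\label{eq:negligible}
 n^{-1/2-2\eps}+a\ln n=o(\Db).
\end{equation}

Let $T:=n^{20\eps}$. Write $L=S+U$, and likewise $L_{xy}=S_{xy}+U_{xy}$, where $S$ collects the balls of weight at most $T$. The two parts are independent, $\bbE U\le\kappa/T$, and $\Pr[U>0]\le\kappa/T^2\le n^{-39\eps}$. In particular $\bbE|S-\bbE S|\ge\delta-2\kappa/T\ge n^{-\eps}/2$.

A Chernoff bound gives $\Pr[S>T\ln^2n]=n^{-\omega(1)}$. Truncating $S$ at this level changes all probabilities, means, and variances below by $n^{-\omega(1)}$, so $S$ is treated as bounded when tail inequalities are applied. Define
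\[
 V(t):=\min_\beta\Var\big(\1[S>t]-\beta S\big),\qquad B:=\int_0^\ell\sqrt{V(t)}\,dt,\qquad \ell=n^{10\eps}.
\]
The minimizer satisfies $|\beta|\le1/(2\sqrt{\Var(S)})\le n^\eps$. Both excesses will be compared with $B$.

\smallskip
\emph{The forward excess.} Fix $t\le\ell$. The sum $\sum_yS_{xy}$ is deterministic, so up to a constant $A_x(t)$ equals $\sum_y(\1[L_{xy}>t]-\beta S_{xy})$. These terms are bounded by $n^{22\eps}$ and have standard deviation at most $\sqrt{V(t)}+n^{-19\eps}$. Apply Bernstein's inequality through Lemma~\ref{lem:bins}, using $r=1+o(1)$, and take a union bound over $x$. Except with probability $n^{-\tau/2}$,
\[
 \bbE A_1(t)-A_{\min}(t)\le\big(\sqrt{V(t)}+n^{-19\eps}\big)\sqrt{2(1+\tau)n\ln n}.
\]
The $t\le\ell$ where this fails have expected measure at most $n^{-40\eps}$. For each $t$, Hoeffding's inequality bounds the left side by $C\sqrt{n\ln n}$ except with probability $n^{-5}$. It also gives $\Var(A_1(t))\le Cn$, so independence of the rows gives $\bbE|\bar A(t)-\bbE A_1(t)|\le C$. By Fubini's theorem and Markov's inequality, whp
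\[
 \int_0^\ell(\bar A-A_{\min})\le B\sqrt{2(1+\tau)n\ln n}+n^{1/2-3\eps}.
\]
Insert this into \eqref{eq:forward} with $z=n^{-1/2-2\eps}$, and use Lemma~\ref{lem:rows} for $t>\ell$. Whp
\begin{equation}\label{eq:upper}
 \Df\le\big(\tfrac12+13\eps\big)B\sqrt{\frac{2(1+\tau)\ln^3n}n}+Ca\ln n+Cn^{-1/2-2\eps}.
\end{equation}

\smallskip
\emph{The backward excess.} Work given $G$, and fix $t\le K\ell$. The sum in \eqref{eq:expand} is $Z_y=Z_y^1+Z_y^2+Z_y^3$, where
\begin{gather*}
 Z^1_y:=\sum_x\big(\1[G_xS_{xy}>t]-\lambda(t)G_xS_{xy}\big),\qquad Z^2_y:=-\lambda(t)\sum_xG_xU_{xy},\\
 Z^3_y:=\sum_x\big(\1[G_xL_{xy}>t]-\1[G_xS_{xy}>t]\big).
\end{gather*}
Because $V$ is a minimum over all linear corrections,
\[
 \Var(Z_y^1)\ge ns(t)^2,\qquad\text{where}\quad s(t)^2:=\frac1n\sum_xV(t/G_x).
\]

Kolmogorov's converse exponential inequality \citep[Lemma 8.1]{LT} states the following. If a sum of independent centered terms, each bounded in magnitude by $b$, has variance $v$, then it exceeds $u\sqrt v$ with probability at least $e^{-(1+o(1))u^2/2}$, provided $u\to\infty$ and $ub/\sqrt v\to0$. The terms of $Z_y^1$ are bounded by $n^{21\eps}$. So if $s(t)\ge n^{-15\eps}$,
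\[
 \Pr\Big[Z^1_y-\bbE Z^1_y\le-s(t)\sqrt{2(1-\tau)n\ln n}\Big]\ge n^{-1+\tau-o(1)}.
\]
The variable $Z_y^2$ is independent of $Z_y^1$ and has variance at most $Cn^{1+\eps}$. By Cantelli's inequality, $Z_y^2-\bbE Z_y^2\le n^{1/2-15\eps}$ with probability at least $cn^{-31\eps}$. The variable $Z_y^3$ is a sum of independent indicators with mean at most $n^{1-39\eps}$, so it is within $n^{1/2-15\eps}$ of its mean except with probability $n^{-5}$. All three events therefore occur with probability at least $n^{-1+\tau/2}$. By Lemma~\ref{lem:bins} they occur in some column, except with probability $n^{-5}$.

The average column, in contrast, is close to the mean. In $\sum_yZ_y$ the linear terms add up to a constant. Hoeffding's inequality for the indicators, through Lemma~\ref{lem:bins} in each of the independent rows, gives $|\frac1n\sum_yZ_y-\bbE Z_1|\le C\sqrt{\ln n}$ except with probability $n^{-5}$. By Lemma~\ref{lem:columns}, $\bar N$ differs from $\frac1n\sum_yN_y$ by at most $Cn\eta^2$.

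Combine these facts with \eqref{eq:expand} and Fubini's theorem. Whp, for all $t\le K\ell$ outside a set of measure $n^{-3}$,
\begin{equation}\label{eq:pointwise}
 \bar N(t)-N_{\min}(t)\ge\big(s(t)-Cn^{-15\eps}\big)\sqrt{2(1-\tau)n\ln n}.
\end{equation}
(This is trivial when $s(t)<n^{-15\eps}$.)

It remains to integrate $s$. Put $\hat\mu^2:=\frac1n\sum_{x:G_x\le K}G_x^2$, so that $\hat\mu\to\mu_K$. By the Cauchy--Schwarz inequality,
\[
 s(t)\ge\underline s(t):=\frac1{n\hat\mu}\sum_{x:G_x\le K}G_x\sqrt{V(t/G_x)}.
\]
Substituting $t=G_xt'$ in each term produces a second factor $G_x$, so
\[
 \int_0^{K\ell}\underline s\ge\frac1{n\hat\mu}\sum_{x:G_x\le K}G_x^2\,B=\hat\mu B .
\]
Also $\underline s(t)^2\le\Pr[L>t/K]\le\min\{1,F(t)/\Pr[G_1>K]\}$. Thus the $t\notin I$ contribute at most $n^{-4\eps}+Cn^{-15\eps}$ to this integral. Integrate \eqref{eq:pointwise} over $I\cap[0,K\ell]$ and apply \eqref{eq:backward}. Whp
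\begin{equation}\label{eq:lower}
 \Db\ge\big(\tfrac12-O(\eps)\big)\hat\mu B\sqrt{\frac{2(1-\tau)\ln^3n}n}-n^{-1/2-2\eps}.
\end{equation}

The error terms in \eqref{eq:upper} and \eqref{eq:lower} are $o(\Db)$ by \eqref{eq:negligible}. For small $\eps$, \eqref{eq:choice} shows that the ratio of the coefficients of $B$ tends to a constant larger than $\chi$. Since $\Db>0$, this gives $\Db>\chi\Df$ whp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the claim failed, there would be a sequence of noise laws along which the probability stayed below a constant less than one. Some case of Lemma~\ref{lem:main} holds along a subsequence, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\eps<\nu/4$ small. Then $\kappa\le na\le n^{-\nu/2}$ and $\delta<n^{-\eps}$. Since $\sigma\ge\theta^{-1/2}$, we also have $\Lambda\le C\ln n$ and $a\le n^{-1/2}\sigma$. So \eqref{eq:small} gives
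\[
 \Df^*\le\Df\le o(\sigma)+\delta n^{-1/2+4\gamma}.
\]
By Lemma~\ref{lem:entropy}(a), $\Db^*\ge c_0\sigma$ whp, which suffices when $\sqrt\kappa>n^{\eps/10}\delta$. Otherwise, average Lemma~\ref{lem:coupling}(c) over pairs of columns with weights $\pi_y\pi_{y'}=(1+o(1))/n^2$. Together with \eqref{eq:count} and Lemma~\ref{lem:rho}(b), this gives $\Db^*\ge c\,\delta\,n^{-1/2+3\eps/20}$ whp, which dominates the remaining term.
\end{proof}

\end{document}
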